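\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ij}{{\bf i},{\bf j}}

\begin{document}

\begin{center}
{\LARGE\bf Mixed Moments for the Product of Ginibre Matrices\\[2mm] from One Loop Equation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 8mm

\begin{abstract}
Halmagyi and Lal expressed the large $N$ mixed moments of a product of $n$ independent $N\times N$ complex Ginibre matrices as sums over non-crossing pairings with Fuss-Catalan weights. We give a short, self-contained proof from one Gaussian integration by parts. Applied to the first factor it produces the pairings, and applied to the other factors it produces the weights. For fixed $n$ and a fixed moment, the error is $O(N^{-2})$.
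\end{abstract}

\section{Introduction}

Products of random matrices appear in problems ranging from wireless communication to neural networks \cite{Ipsen}. The basic example is the product $X=A_1\cdots A_n$ of independent $N\times N$ matrices with i.i.d.\ centred complex Gaussian entries, known as Ginibre matrices. Since $X$ is not normal, it is natural to look beyond its spectrum and ask for the averaged traces of all words in $X$ and $X^\dagger$. Halmagyi and Lal \cite{HL} found these mixed moments for fixed $n$ and large $N$: each is a sum over non-crossing pairings, weighted by products of Fuss-Catalan numbers.

Their formula rests on three facts about $X$ and the matrix $W=(A_2\cdots A_n)^\dagger(A_2\cdots A_n)$:
\begin{enumerate}
\item Averaging over $A_1$ gives, at leading order, a sum over non-crossing pairings of products of traces of powers of $W$.
\item The averages of these products factorize at large $N$.
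\item The limiting moments of $W$ are Fuss-Catalan numbers.
\end{enumerate}
The derivation in \cite{HL} passes through an integral representation for the density of $X$. It takes the planar expansion and factorization as known, and obtains the third fact from the literature on singular values. One can shorten it by quoting results of free probability \cite{NS,BBCC}, but the work then lies in asymptotic freeness and in the calculus of free cumulants or $S$-transforms. The elementary routes known to us use separate tools for the separate facts. One develops the genus expansion for words in Ginibre matrices \cite{DP} and then enumerates planar pairings \cite{KS,KMRS}. Another combines integration by parts with concentration estimates, as is outlined for the mixed moments of one matrix in \cite{WS} and carried out for the singular values of a product in \cite{AGT}.

Here all three facts come from one identity, the first order loop equation. We read it as a congruence between random variables, which can be multiplied and substituted into itself. The traces of powers of $W$ then satisfy the Fuss-Catalan recursion before any average is taken, so the second and third facts are a single induction. No result of random matrix theory is quoted, and we need no density, genus expansion, concentration inequality or freeness.

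The ingredients have precedents, and our contribution is the short argument assembled from them. Loop equations are classical \cite{MM}. The calculus of trace polynomials modulo $N^{-2}$ is used for matrix heat kernels in \cite{DHK,Cebron}. The closest earlier work is that of Alexeev, G\"otze and Tikhomirov \cite[section 4]{AGT}, who integrate by parts one factor at a time in a resolvent and decouple the resulting averages by variance bounds. Our equation \eqref{peel} is a polynomial version of their step, and similar recursions for pairings occur in \cite{KMRS}. For two factors, the averaged form of its first step appears in \cite{DF}, where the equations are closed using a second order identity.

In section \ref{sec:gauss} we derive the loop equation and apply it to one matrix with a variance profile. In section \ref{sec:product} we apply it to the remaining factors and reach the formula of Halmagyi and Lal, which is \eqref{main}. We then give examples and correct a finite $N$ computation in \cite{HL}. Section \ref{sec:discussion} treats real and rectangular factors, and the appendix proves the one property of Fuss-Catalan numbers that we use.

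\section{Moments of complex Gaussian matrices}\label{sec:gauss}

Let $A_1,\ldots,A_n$, with $n\geq1$, be independent $N\times N$ matrices. The real and imaginary parts of the entries of $A_j$ are independent with law $\mathcal N(0,\sigma_j^2/2N)$. We write $\tr=\frac1N\Tr$ and consider the operators
\begin{equation}
\cO_{\ij}(X,X^\dagger)=\tr X^{i_1}(X^\dagger)^{j_1}\cdots X^{i_\ell}(X^\dagger)^{j_\ell}\,,\qquad \sum_a i_a=\sum_a j_a=m\geq 1\,,
\end{equation}
and their averages $C^{(n)}_{\ij}$ for $X=A_1\cdots A_n$. Words with unequal numbers of $X$ and $X^\dagger$ average to zero by phase invariance. The variances only contribute an overall factor $\sigma^{2m}$, with $\sigma=\sigma_1\cdots\sigma_n$, so we set $\sigma_j=1$ except in \eqref{main}. Throughout, $n$ and all words are fixed as $N\to\infty$.

\subsection{The loop equation}

Let $A$ be one of the $A_j$. For a polynomial $f$ in the matrix entries and their conjugates, Gaussian integration by parts gives
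\begin{equation}
\langle A_{ab}\,f\rangle=\frac1N\Big\langle\frac{\partial f}{\partial \bar A_{ab}}\Big\rangle\,.
\end{equation}
On a word, this derivative replaces each letter $A^\dagger$ in turn by the matrix unit $E_{ba}$. Now $\Tr(Au)=\sum_{a,b}A_{ab}u_{ba}$, and
\begin{equation}
\sum_{a,b}(pE_{ba}q)_{ba}=\Tr p\,\Tr q\,,\qquad \sum_{a,b}u_{ba}\Tr(pE_{ba}q)=\Tr(uqp)\,.
\end{equation}
Hence, for words $u,v_1,\ldots,v_r$ in $A$, $A^\dagger$ and matrices that are fixed or belong to the other factors,
\begin{equation}\label{loop}
\begin{split}
\Big\langle \tr(Au)\prod_s\tr v_s\Big\rangle
={}&\sum_{u=pA^\dagger q}\Big\langle\tr p\,\tr q\prod_s\tr v_s\Big\rangle\\
&+\frac1{N^2}\sum_s\sum_{v_s=pA^\dagger q}\Big\langle\tr(uqp)\prod_{s'\neq s}\tr v_{s'}\Big\rangle\,.
\end{split}
\end{equation}
The sums run over occurrences of the letter $A^\dagger$, and the empty word is the identity matrix. The first line cuts a trace in two and the second joins two traces.

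\subsection{The large $N$ limit as a congruence}\label{sec:congruence}

A \emph{trace polynomial} is a polynomial, with coefficients independent of $N$, in the normalized traces of words in the $A_j$ and $A_j^\dagger$. Its average is a polynomial in $N^{-2}$, and in particular is bounded. To see this for a product of traces, induct on the total number of letters. If some letter is undaggered, rotate it to the front of its trace and use \eqref{loop}, which removes two letters. Otherwise the product either equals $1$ or averages to zero by phase invariance.

For trace polynomials $P$ and $Q$, we write
\begin{equation}\label{cong}
P\simeq Q\qquad\text{if}\qquad\langle(P-Q)\,\Phi\rangle=O(N^{-2})\quad\text{for every trace polynomial }\Phi\,.
\end{equation}
This equivalence relation respects sums. It also respects products, because an extra factor can be absorbed into $\Phi$. The averages in the second line of \eqref{loop} are bounded, so for every word $u$ in the $A_j$ and $A_j^\dagger$ we have the \emph{cutting rule}
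\begin{equation}\label{cut}
\boxed{\ \tr(Au)\simeq\sum_{u=pA^\dagger q}\tr p\,\tr q\ }
\end{equation}

\subsection{A variance profile and non-crossing pairings}\label{sec:profile}

Let $X=AB$ with $B$ a fixed matrix, and put $W=B^\dagger B$. Regard $X$, $X^\dagger$ and $W$ as letters. Removing the $A$ from an $X$ and the $A^\dagger$ from an $X^\dagger$ leaves $B^\dagger B$. So when \eqref{loop} is applied to $\tr(Xu)$, the new traces in its two lines are
\begin{equation}\label{moves}
\tr(Wp)\,\tr q\quad\text{for }u=pX^\dagger q\,,\qquad\qquad \tr(Wuqp)\quad\text{for }v_s=pX^\dagger q\,.
\end{equation}
Either way, one $X$ and one $X^\dagger$ are traded for one $W$. Start from $\cO_{\ij}$ and always use the first surviving $X$ of the original word. After $m$ steps only $W$ remains, and
\begin{equation}\label{profile}
\big\langle\cO_{\ij}(AB,B^\dagger A^\dagger)\big\rangle_A=\sum_{k=1}^m\ \sum_{{\bf m}\in\mathcal M_{m,k}}\tilde c^{\,N}_{\ij}(m_1,\ldots,m_k)\,\tr W^{m_1}\cdots\tr W^{m_k}\,.
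\end{equation}
Here $\mathcal M_{m,k}$ is the set of partitions of $m$ into $k$ positive parts, and the $\tilde c^{\,N}_{\ij}$ are polynomials in $N^{-2}$ which do not depend on $B$. For $B=W^{1/2}$, this is the expansion that defines the coefficients in \cite[section 2.3]{HL}.\footnote{The expansion is unique for $N\geq m$, since $\tr W,\ldots,\tr W^m$ are then algebraically independent.} Their large $N$ limits, which we call $\tilde c_{\ij}$, count the ways of making $m$ cuts and no joins.

To describe these, write the $2m$ letters of $\cO_{\ij}$ in order around a disc, and mark the boundary arc which follows each $X$. A cut is a chord from an $X$ to an $X^\dagger$. By \eqref{moves}, it splits a piece of the disc in two, erases its endpoints, and leaves a $W$ on the marked arc following that $X$. The available partners of an $X$ are the surviving $X^\dagger$ on its own piece, which are exactly those it can reach without crossing an earlier chord. Thus each non-crossing pairing of the $X$'s with the $X^\dagger$'s arises exactly once. At the end, a region with $d$ marked arcs carries the factor $\tr W^d$. Therefore
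\begin{equation}\label{count}
\tilde c_{\ij}(m_1,\ldots,m_k)=\#\{\text{non-crossing pairings of type }(m_1,\ldots,m_k)\}\,,
\end{equation}
where the \emph{type} of a pairing lists the numbers of marked arcs in its regions, omitting zeros.

\section{Product of Ginibre matrices}\label{sec:product}

Define the partial products
\begin{equation}
B_j=A_j\cdots A_n\,,\qquad W_j=B_j^\dagger B_j\,,\qquad B_{n+1}=W_{n+1}=1\,.
\end{equation}
Then $X=A_1B_2$, and the variance profile seen by $A_1$ is $W=W_2$. We put $t_d=\tr W^d$.

\subsection{Singular values}

Fix $2\leq j\leq n$. The word $W$ begins with $B_j^\dagger=B_{j+1}^\dagger A_j^\dagger$, so we can write $W=B_j^\dagger Z$, where $Z$ contains no $A_j^\dagger$. We apply the cutting rule to
\begin{equation}
\tr(W_jW^d)=\tr(A_ju)\,,\qquad u=B_{j+1}W^dB_j^\dagger\,.
\end{equation}
The letter $A_j^\dagger$ occurs $d+1$ times in $u$, once in each $W$ and once at the end. The corresponding decompositions are
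\begin{equation}
u=\big(B_{j+1}W^aB_{j+1}^\dagger\big)\,A_j^\dagger\,\big(ZB_j^\dagger\big)^b\,,\qquad a+b=d\,,\quad a,b\geq0\,.
\end{equation}
By cyclicity the two brackets give the traces $\tr(W_{j+1}W^a)$ and $t_b$, so
\begin{equation}\label{peel}
\tr(W_jW^d)\simeq\sum_{a+b=d}\tr(W_{j+1}W^a)\;t_b\,.
\end{equation}
Each factor $A_j$ thus splits off one trace. Starting from $t_{d+1}=\tr(W_2W^d)$ and using \eqref{peel} for $j=2,\ldots,n$, we find
\begin{equation}\label{rec}
t_0=1\,,\qquad t_{d+1}\simeq\sum_{\substack{d_1+\cdots+d_n=d\\ d_1,\ldots,d_n\geq0}}t_{d_1}\cdots t_{d_n}\,.
\end{equation}
For $n=1$ this holds trivially, since $W=1$. With equality in place of $\simeq$, \eqref{rec} is the recursion for the Fuss-Catalan numbers (see appendix \ref{app})
\begin{equation}\label{FC}
FC_{n-1}(d)=\frac{1}{(n-1)d+1}\binom{nd}{d}\,.
\end{equation}
Since $\simeq$ respects sums and products, induction on $d$ gives
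\begin{equation}\label{weights}
t_d\simeq FC_{n-1}(d)\,.
\end{equation}

\subsection{Mixed moments at large $N$}

The matrix $B_2$ is independent of $A_1$, so $C^{(n)}_{\ij}$ is the average of \eqref{profile} with $B=B_2$. Multiplying the congruences \eqref{weights} and taking $\Phi=1$ in \eqref{cong} gives
\begin{equation}
\langle t_{m_1}\cdots t_{m_k}\rangle=FC_{n-1}(m_1)\cdots FC_{n-1}(m_k)+O(N^{-2})\,.
\end{equation}
We also have $\tilde c^{\,N}_{\ij}=\tilde c_{\ij}+O(N^{-2})$. Restoring the variances, we conclude that for every $n\geq1$ and all $\bf i$, $\bf j$,
\begin{equation}\label{main}
\boxed{\ C^{(n)}_{\ij}=\sigma^{2m}\sum_{k=1}^m\ \sum_{{\bf m}\in\mathcal M_{m,k}}\tilde c_{\ij}(m_1,\ldots,m_k)\,FC_{n-1}(m_1)\cdots FC_{n-1}(m_k)+O(N^{-2})\ }
\end{equation}
with $\tilde c_{\ij}$ given by \eqref{count}. This is the main result of \cite[section 5.1]{HL}, together with an error bound,\footnote{The factor $\sigma^{2m}$ is left out of the final display there, and the normalization of the trace by $1/N$ is that of the examples in \cite{HL}.} and the proof is complete.

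Slightly more follows at no cost. Let $c$ be the double sum in \eqref{main}. Making the $m$ cuts of section \ref{sec:profile} with the rule \eqref{cut}, and then using \eqref{weights}, gives
\begin{equation}\label{strong}
\cO_{\ij}(X,X^\dagger)\simeq c\,.
\end{equation}
Thus averages of products of these operators factorize up to $O(N^{-2})$. Choosing $\Phi=\overline{\cO_{\ij}}-c$ shows that $\langle|\cO_{\ij}-c|^2\rangle=O(N^{-2})$. This is summable in $N$, so the operators also converge almost surely.

\subsection{Examples}

The first weights are $FC_{n-1}(1)=1$ and $FC_{n-1}(2)=n$. The word $XX^\dagger XX^\dagger$ has two non-crossing pairings, of types $(1,1)$ and $(2)$, so its moment tends to $1+n=FC_n(2)$.

The word $X^2(X^\dagger)^2X^2(X^\dagger)^2$ has three. Numbering its letters from $1$ to $8$, they are
\begin{equation}
\begin{array}{c|c|c}
\text{pairing}&\text{type}&\text{weight}\\ \hline
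(14)(23)(58)(67)&(1,1,1,1)&1\\
(18)(23)(45)(67)&(1,1,2)&n\\
(18)(27)(36)(45)&(1,1,2)&n
\end{array}
\end{equation}
The limit is $2n+1=FC_{2n}(2)$. This agrees with the singular value law of \cite{DP} for the word $X^2$, which has $2n$ Ginibre letters.

\subsection{Moments at finite $N$}

By section \ref{sec:congruence}, each $C^{(n)}_{\ij}$ is a polynomial in $N^{-2}$. This rules out the $1/N$ correction suggested in \cite[section 4.3]{HL}, and we can locate the discrepancy. Take $n=2$ and $\epsilon=N^{-2}$. Then \eqref{loop} gives
\begin{equation}
\langle\tr(XX^\dagger)^3\rangle=\langle t_1^3+3t_1t_2+(1+\epsilon)t_3\rangle\,,
\end{equation}
\begin{equation}
\langle t_1^3\rangle=(1+\epsilon)(1+2\epsilon)\,,\qquad\langle t_1t_2\rangle=2+4\epsilon\,,\qquad\langle t_3\rangle=5+\epsilon\,.
\end{equation}
The reported $1/N$ term comes from the value $2+2/N+2/N^2$ used there for $\langle t_1t_2\rangle$. The exact moment is
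\begin{equation}
\langle\tr(XX^\dagger)^3\rangle=12+\frac{21}{N^2}+\frac{3}{N^4}\,.
\end{equation}
At $N=1$ this equals $36=(3!)^2$, as it must for a product of two complex Gaussian scalars.

\section{Discussion}\label{sec:discussion}

The derivation of \eqref{strong} uses only the cutting rule and the cyclicity of the trace. It therefore adapts to two variants raised in \cite{HL}.

Suppose first that the entries are real Gaussians of variance $1/N$, so that $\dagger$ is transposition. The derivative now also acts on the letters $A$. This adds to \eqref{loop} a term with $N^{-1}\tr(pq^T)$ for each decomposition $u=pAq$, and a term with $N^{-2}\tr(u^Tqp)$ for each $v_s=pAq$. By rotation and transposition, the trace of any non-empty word can be made to start with an untransposed letter. The induction of section \ref{sec:congruence} then shows that averages are polynomials in $1/N$. So \eqref{cut}, and with it \eqref{main}, holds with $O(N^{-1})$ in place of $O(N^{-2})$.

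Suppose next that $A_j$ is complex of size $y_{j-1}N\times y_jN$, with fixed $y_j>0$ and $y_0=y_n=1$. Keep the entry variance $1/N$ and the normalization $\tr=\frac1N\Tr$. The only change is that the trace of an empty word records its dimension, so the factor $t_0$ split off in \eqref{peel} becomes $y_{j-1}$. Hence \eqref{main} holds with $FC_{n-1}(d)$ replaced by the coefficient of $z^d$ in the power series solution of
\begin{equation}
F=1+zF\prod_{j=1}^{n-1}(F-1+y_j)\,.
\end{equation}
Up to normalization, these weights are the known singular value moments of rectangular products \cite{AGT,LS}.

As in \cite{HL}, the coefficients $\tilde c_{\ij}$ are specified by an enumeration. We have not addressed the problem of finding closed expressions for them for a general word.

\appendix
\section{Fuss-Catalan numbers}\label{app}

We include a proof of the textbook fact \cite[section 7.5]{GKP} that \eqref{FC} solves the recursion \eqref{rec}, read with equality. The generating function of the solution satisfies $F=1+zF^n$, and so $F^s=F^{s-1}+zF^{s+n-1}$. The coefficients $R(d,s)$ of $z^d$ in $F^s$ are therefore determined by
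\begin{equation}
R(d,s)=R(d,s-1)+R(d-1,s+n-1)\,,\qquad R(0,s)=1\,,\qquad R(d,0)=0\,,
\end{equation}
for $d,s\geq1$. Consider the expression
\begin{equation}
\frac{s}{nd+s}\binom{nd+s}{d}=\binom{nd+s-1}{d}-(n-1)\binom{nd+s-1}{d-1}\,.
\end{equation}
Its left side has the same boundary values, and its right side satisfies the same recursion by Pascal's rule. It thus equals $R(d,s)$, and setting $s=1$ gives \eqref{FC}.

\end{document}
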